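# The Optimal Cost of Push Algorithms for the Friedkin-Johnsen Model on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium opinions in the Friedkin-Johnsen model can be computed by pushing residuals from nodes to their neighbors, at cost $1+d_v$ for a push at a node of degree $d_v$. We ask what the cheapest sequence of pushes costs if every opinion must have relative error at most $\epsilon$. For a connected, unweighted, undirected graph with $n$ nodes, $m$ edges and Laplacian $L$, the answer is governed by
$$\Lambda=(\mathbf 1+d)^\top(I+L)^{-1}(\mathbf 1+d).$$
For every nonzero vector of nonnegative internal opinions, every such sequence costs at least $\frac12(\Lambda-m-n)\ln(1/\epsilon)$, even if it is chosen with knowledge of the solution. A deterministic greedy algorithm is within a constant factor of this bound whenever $\epsilon\le1/n$. As $\epsilon\to0$ on a fixed instance, a randomized schedule matches the bound up to a factor that tends to $1$ as $\Lambda/m$ grows. In the same limit, for positive opinions, the first-in-first-out rule of Wang, Zhang and Zhang loses a factor $\Theta(m^{1/3})$ on the worst graphs.

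**Keywords:** opinion dynamics, push algorithm, Gauss-Seidel method, instance optimality

## 1 Introduction

In the Friedkin-Johnsen (FJ) model [2], each member of a social network repeatedly averages a fixed internal opinion with the opinions expressed by their neighbors. Polarization, disagreement and related measures are functions of the resulting equilibrium, so computing the equilibrium is a basic task.

Wang, Zhang and Zhang [1] compute it by local *push* operations, scheduled by a first-in-first-out queue. Their algorithm guarantees relative error $\epsilon$ at every node, and the coefficient of $\log(1/\epsilon)$ in its running time is $O(d_{\max}m)$.

The queue is only one possible schedule. Another schedule might visit a dense community often and an expensive hub rarely, or sweep in an order tailored to the input. Existing analyses treat particular rules, and they do not say how much a better rule could gain. We therefore ask: *on a given network, what is the least cost of any sequence of pushes that reaches relative error $\epsilon$?*

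We answer this for connected, unweighted, undirected graphs. Our contributions are the following.

- **A lower bound for all schedules.** For every nonzero, nonnegative opinion vector, the cost is at least $\frac12(\Lambda-m-n)\ln(1/\epsilon)$ (Theorem 5.2).
- **Matching algorithms.** A greedy algorithm costs $O(\Lambda\log(n/\epsilon))$, even if some opinions are zero (Theorem 6.2). Hence the optimum is $\Theta(\Lambda\log(1/\epsilon))$ for $\epsilon\le1/n$. A randomized schedule shows that, as $\epsilon\to0$, the optimal coefficient of $\ln(1/\epsilon)$ is $(\frac12+o(1))\Lambda$ on every family of graphs with $\Lambda/m\to\infty$ (Theorem 6.4).
- **The price of the queue.** For positive opinions and $\epsilon\to0$, the queue rule is within a factor $O(m^{1/3})$ of optimal, and some graphs attain this factor (Theorem 7.1).

The lower bounds concern push algorithms, not all linear solvers. Arithmetic is exact throughout.

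Section 2 discusses related work, Section 3 sets up the problem, and Section 4 describes existing push rules. Section 5 proves the lower bound, Section 6 gives the algorithms, and Section 7 compares the queue with the optimum. Section 8 concludes.

## 2 Related Work

FJ equilibria have been computed with Laplacian solvers [4], random walks [5] and pushes [1]. For symmetric diagonally dominant M-matrices, entrywise relative error was studied in [6] and achieved in randomized almost-linear time in [7]. The push operation is widely used for local PageRank computation [8]. Recent accelerations such as [9] add linear solves to it and so leave the model studied here.

A push is a Gauss-Seidel update [1]. The closest predecessor of our lower bound is a theorem of Varga [10]. For a symmetric M-matrix, the spectral radius of a Gauss-Seidel sweep is at least the square of the Jacobi spectral radius, whatever the order of the sweep. A sweep visits every node exactly once. Lemma 5.1 extends this inequality to arbitrary sequences with unequal visit counts.

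Greedy selection, known as the Gauss-Southwell rule, is analyzed in [11, 12]. Nutini et al. [11] remark that non-myopic strategies could be faster. Our lower bound limits what the choice of sequence can gain for the FJ system. Cyclic and random orders are compared in [13, 14]. For Gibbs samplers, the probabilities of a random scan are optimized in [15, 16], and the optimization over diagonal matrices in Theorem 5.2 is of the kind used there. We know of no earlier work that determines the optimal cost over all update sequences.

## 3 Preliminaries

### 3.1 Notations

Inequalities between vectors, and square roots of vectors, are entrywise. We write $\mathbf 1$ for the all-ones vector, $x_{\min}$ and $x_{\max}$ for the extreme entries of $x$, and $a_+=\max(a,0)$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite.

### 3.2 Graphs and Related Matrices

Throughout, $\mathcal G=(V,E)$ is connected, simple, unweighted and undirected, with $n\ge2$ nodes and $m$ edges. It has adjacency matrix $A=(a_{uv})$, degree matrix $D$ and Laplacian $L=D-A$. We write $u\sim v$ for adjacent nodes, and put
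$$c_v=1+d_v,\qquad C=I+D,\qquad M=I+L=C-A,\qquad N=\sum_vc_v=n+2m .$$
The matrix $M^{-1}$ is symmetric, has positive entries, and has row sums $1$. Define
$$h=M^{-1}c,\qquad \Lambda=c^\top h=h^\top Mh .$$
Each $h_v$ is an average of entries of $c$, so $2\le h_v\le n$. Let $\mu<1$ be the spectral radius of $P=C^{-1}A$, and let
$$\tau=\frac1{1-\mu}=\max_{x\ne0}\frac{x^\top Cx}{x^\top Mx}.$$

We use the standard maximum principle in the following form.

**Lemma 3.1.** *If every node $u$ satisfies $p_u\le0$ or $(Mp)_u\le0$, then $p\le0$.*

*Proof.* If $p$ had a positive maximum at $u$, then $(Mp)_u=p_u+\sum_{w\sim u}(p_u-p_w)>0$. ∎

The next lemma relates $\Lambda$ to other parameters. Its last inequality is a known type of bound for sparse graphs [17].

**Lemma 3.2.** *Suppose the edges can be oriented so that all out-degrees are at most $\alpha$. Then*
$$2N\le N^2/n\le\Lambda,\qquad \tau^3/2\le\Lambda,\qquad \Lambda\le\tau N\le(1+3\alpha)N .$$

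*Proof.* We have $N\ge2n$, and Cauchy-Schwarz gives $N^2=(\mathbf 1^\top Mh)^2\le n\Lambda$.

Let $y>0$ satisfy $Ay=\mu Cy$. Then $My=Cy/\tau$, and so $c^\top y=\tau\mathbf 1^\top y$. Hence
$$\frac{\Lambda}{\tau}\,y^\top Cy=\Lambda\, y^\top My\ge(c^\top y)^2=\tau^2(\mathbf 1^\top y)^2\ge\tau^2y^\top Ay=\tau^2\mu\,y^\top Cy .$$
Thus $\Lambda\ge\mu\tau^3$, and $\mu\ge\mathbf 1^\top A\mathbf 1/\mathbf 1^\top C\mathbf 1\ge1/2$.

Next, $\Lambda^2=(\sum_v c_vh_v)^2\le N\,h^\top Ch\le N\tau\Lambda$. Finally, an edge oriented from $u$ to $v$ satisfies $x_u^2+x_v^2\le3x_u^2+2(x_u-x_v)^2$. Summing over edges gives
$$x^\top Cx\le(1+3\alpha)x^\top x+2x^\top Lx\le(1+3\alpha)x^\top Mx.\qquad∎$$

For example, $\Lambda=n(1+d)^2$ on a $d$-regular graph. On a planar graph $\Lambda=\Theta(n)$, however large the maximum degree is.

### 3.3 Friedkin-Johnsen Model

The internal opinions form a vector $s\in[0,1]^V$, which we assume is nonzero. The equilibrium is $z=M^{-1}s$ [3]. All its entries are positive.

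### 3.4 Push Schedules and Their Cost

A push algorithm keeps an estimate $\hat z$, initially $0$, and a residual $r$, initially $s$. A *push* at $v$ has *size* $\delta=r_v/c_v$. It adds $\delta$ to $\hat z_v$ and to $r_u$ for each $u\sim v$, and then sets $r_v=0$. Its *cost* is $c_v$, the number of residuals it touches.

Pushes preserve $r=s-M\hat z\ge0$. The error $f=z-\hat z=M^{-1}r$ is therefore nonnegative and nonincreasing. A push at $v$ changes only $f_v$, by the rule
$$f_v\leftarrow\frac1{c_v}\sum_ua_{uv}f_u. \tag{1}$$

A *schedule* is a finite sequence of pushes. By (1), it multiplies the error by a nonnegative matrix $T$. It is *$\epsilon$-accurate*, for $\epsilon\in(0,1)$, if $Tz\le\epsilon z$. This says that its output satisfies $(1-\epsilon)z\le\hat z\le z$, which is the guarantee in [1].

Let $\mathrm{OPT}(\epsilon)$ be the least cost of an $\epsilon$-accurate schedule for the given $\mathcal G$ and $s$. No charge is made for finding that schedule.

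## 4 Existing Algorithms

Table 1 compares two known rules with our results.

**Table 1.** Coefficient of $\ln(1/\epsilon)$ in the cost as $\epsilon\to0$, where $R=\Lambda/N$.

| Rule | Coefficient | Source |
|---|---|---|
| Queue ($s>0$) | $O(d_{\max}m)$ | [1] |
| Queue ($s>0$) | $\le\tau N$ | Theorem 7.1 |
| Gauss-Southwell | $\le2\Lambda$ | argument of [11] |
| GreedyPush | $\le\Lambda-N/2$ | Theorem 6.2 |
| ClockPush (randomized) | $\le\big(\frac12+O(\sqrt{\ln R/R})\big)\Lambda$ | Theorem 6.4 |
| Every schedule | $\ge\frac12(\Lambda-m-n)$ | Theorem 5.2 |

### 4.1 Algorithm Based on a Queue

The algorithm BoundLocalIter of [1] starts with all nodes in a queue. It repeatedly removes the first node and pushes it. It then appends each neighbor $u$ that has $r_u>\epsilon s_u$ and is not already queued. For $s>0$ it halts with $r\le\epsilon s$, which implies $f\le\epsilon z$.

### 4.2 Algorithm Based on Greedy Selection

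The Gauss-Southwell rule performs the push of largest size $\delta$. Then $r\le\delta c$, so $f^\top Mf=r^\top M^{-1}r\le\delta^2\Lambda$, while the push lowers $f^\top Mf$ by $c_v\delta^2$. The norm $\sqrt{f^\top Mf}$ therefore shrinks by a factor $\epsilon$ once the cost reaches $2\Lambda\ln(1/\epsilon)$. This is the argument of [11] with weights $c_v$.

## 5 Lower Bound for Local Iteration

In this section we show that the visit counts of a schedule limit its accuracy, whatever the order of the visits. We then minimize the cost over the counts.

### 5.1 An Inequality for Visit Counts

The idea is to read the progress of each node as the distribution function of a random time. For two neighbors, the probabilities that one comes before the other sum to one. What an ordering gains along an edge is therefore lost in the opposite direction.

**Lemma 5.1.** *Suppose an $\epsilon$-accurate schedule pushes each node $v$ exactly $k_v$ times, and let $\rho$ be the spectral radius of its matrix $T$. Then every $k_v\ge1$, we have $0<\rho\le\epsilon$, and*
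$$A\preceq\operatorname{diag}\big(c_v\,\rho^{1/(2k_v)}\big). \tag{2}$$

*Proof.* A node that is never pushed keeps the error $z_v>\epsilon z_v$, so $k_v\ge1$.

The matrix $MTM^{-1}$ maps initial residuals to final residuals, so it is nonnegative. By the Perron-Frobenius theorem it has a nonzero eigenvector $r\ge0$ with eigenvalue $\rho$. Then $y=M^{-1}r$ is positive and $Ty=\rho y$. Take the least $a$ with $y\le az$. Then $\rho y\le a\epsilon z$, and a node with $y_v=az_v$ shows that $\rho\le\epsilon$.

Run the schedule from the error $y$, and let $y^{(t)}$ be the error after step $t$. The residual stays nonnegative and nonzero, because every node has a neighbor. Hence $y^{(t)}$ is positive and nonincreasing in $t$. In particular $\rho>0$. Put
$$\beta=\ln\frac1\rho,\qquad F_v(t)=\frac1\beta\ln\frac{y_v}{y^{(t)}_v}.$$
The function $F_v$ rises from $0$ to $1$ and changes only at the $k_v$ steps that push $v$. It is thus the distribution function of a random step $X_v$ supported on those steps. Take the $X_v$ independent.

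For $u\ne v$, let $\pi_{uv}=\mathbb E F_u(X_v)=\Pr[X_u\le X_v]$. The two supports are disjoint, so
$$\pi_{uv}+\pi_{vu}=1. \tag{3}$$
If $X_v'$ is an independent copy of $X_v$, then
$$\mathbb EF_v(X_v)=\frac12+\frac12\Pr[X_v'=X_v]\ge\frac12+\frac1{2k_v}. \tag{4}$$

At a step $t$ that pushes $v$, rule (1) gives $c_vy^{(t)}_v=\sum_ua_{uv}y_u^{(t)}$. Equivalently,
$$c_v=\sum_ua_{uv}\frac{y_u}{y_v}\exp\big(\beta(F_v(t)-F_u(t))\big).$$
Set $t=X_v$ and take expectations. Jensen's inequality and (4) give
$$c_v\,\rho^{1/(2k_v)}\ge\sum_{u\ne v}a_{uv}q_{uv},\qquad\text{where } q_{uv}=\frac{y_u}{y_v}\,e^{\beta(1/2-\pi_{uv})}.$$
By (3), $q_{uv}q_{vu}=1$. For every real vector $x$ we conclude that
$$\sum_vc_v\rho^{1/(2k_v)}x_v^2\ge\sum_{\{u,v\}\in E}a_{uv}\big(q_{uv}x_v^2+q_{vu}x_u^2\big)\ge x^\top Ax.\qquad∎$$

The proof applies unchanged to any irreducible, symmetric, nonsingular M-matrix $C-A$ of order at least two, with diagonal $C$. When all $k_v=1$, inequality (2) becomes Varga's bound $\rho\ge\mu^2$.

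### 5.2 The Cost of an Arbitrary Schedule

**Theorem 5.2.** *For every nonzero $s\ge0$ and every $\epsilon\in(0,1)$,*
$$\mathrm{OPT}(\epsilon)\ge\frac12(\Lambda-m-n)\ln\frac1\epsilon\ge\frac5{16}\Lambda\ln\frac1\epsilon .$$

*Proof.* Take an $\epsilon$-accurate schedule, with cost $W=\sum_vc_vk_v$. Put
$$t_v=\frac{\ln(1/\epsilon)}{2k_v},\qquad g_v=\frac1{1-e^{-t_v}}>1 .$$
Lemma 5.1 gives $\operatorname{diag}(c_v/g_v)\preceq M$. Testing this on $\mathbf 1$ and on $h$ yields
$$\sum_v\frac{c_v}{g_v}\le n,\qquad\sum_v\frac{c_vh_v^2}{g_v}\le\Lambda .$$
By Cauchy-Schwarz and the second inequality, $\Lambda^2=(\sum_vc_vh_v)^2\le\Lambda\sum_vc_vg_v$. Hence $\sum_vc_vg_v\ge\Lambda$.

Since $\sqrt{1-a}\ge1-a/2-a^2/2$ for $a\in[0,1]$, we have
$$\frac1{t_v}\ge\frac1{2\sinh(t_v/2)}=g_v\sqrt{1-1/g_v}\ge g_v-\frac12-\frac1{2g_v}.$$
Multiplying by $c_v$ and summing gives
$$\frac{2W}{\ln(1/\epsilon)}\ge\Lambda-\frac N2-\frac n2=\Lambda-m-n .$$
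Finally, $m+n=(N+n)/2\le\frac34N\le\frac38\Lambda$ by Lemma 3.2. ∎

Symmetry is essential. On a directed $n$-cycle the same formula gives $\Lambda=4n$. But pushing around the cycle in the right direction makes each new error half the previous one, so for $s=\mathbf 1$ the cost is only $O(n+\log(1/\epsilon))$.

### 5.3 Over-Relaxed Pushes

The second algorithm of [1] multiplies each push size by a factor $\omega$, typically $1.5$, and maintains $r=s-M\hat z$. Residuals can then be negative, so Lemma 5.1 does not apply. For one particular opinion vector we still obtain a bound of order $\Lambda$, though without the logarithm.

**Proposition 5.3.** *Let $s=c/n$ and $0<\omega<2$. Any sequence of pushes with relaxation factors in $(0,\omega]$ that ends with $\hat z\ge(1-\epsilon)z$ costs at least $\frac{2-\omega}{\omega}(1-\epsilon)^2\Lambda$.*

*Proof.* Rescale so that $s=c$ and $z=h$. Initially $f^\top Mf=\Lambda$. Suppose step $t$ has node $v_t$, factor $\omega_t$ and size $\delta_t=\omega_tr_{v_t}/c_{v_t}$. It lowers $f^\top Mf$ by $(2/\omega_t-1)c_{v_t}\delta_t^2$. Hence
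$$\sum_tc_{v_t}\delta_t^2\le\frac{\omega}{2-\omega}\Lambda,\qquad\text{while}\qquad\sum_tc_{v_t}\delta_t=c^\top\hat z\ge(1-\epsilon)\Lambda .$$
Cauchy-Schwarz gives the claimed bound on $\sum_tc_{v_t}$. ∎

## 6 Near-Optimal Local Iteration Algorithms

We give two algorithms. The first is deterministic and has a cost bound independent of $s$. The second approaches the constant $\frac12$ of Theorem 5.2.

### 6.1 Simple Local Iteration Algorithm

GreedyPush uses the classical selection rule of Section 4.2. To obtain relative error at nodes with very small opinions, it retires a node once its next push is negligible compared with its estimate. Fixing large entries first is the idea behind the threshold decay method of [6].

> **Algorithm 1: GreedyPush**$(\mathcal G,s,\epsilon)$
>
> 1. Set $\hat z=0$, $r=s$, $U=V$ and $\gamma=\epsilon/n^3$.
> 2. While $U\neq\emptyset$, choose $v\in U$ maximizing $r_v/c_v$. If $r_v/c_v\le\gamma\hat z_v$, remove $v$ from $U$. Otherwise push $v$.
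> 3. Return $\hat z$.

Both the cost and the accuracy follow from one lemma.

**Lemma 6.1.** *If at some moment $\max_{u\in U}r_u/c_u=\delta$, then from that moment on $\hat z$ grows by at most $\delta h$.*

*Proof.* Let $g$ be the growth of $\hat z$ up to any later moment. A node that was already retired has $g_u=0$. For any other node, $(Mg)_u$ is its earlier residual minus its later residual, so $(Mg)_u\le\delta c_u$. Apply Lemma 3.1 to $g-\delta h$. ∎

**Theorem 6.2.** *For every nonzero $s\ge0$ and every $\epsilon\in(0,1)$, GreedyPush returns $\hat z$ with $(1-\epsilon)z\le\hat z\le z$, at cost at most*
$$N+\Big(\Lambda-\frac N2\Big)\ln\Big(1+\frac{n^3}\epsilon\Big).$$
*This is $O(\mathrm{OPT}(\epsilon))$ for $\epsilon\le1/n$, and at most $(\frac{12}5+o(1))\,\mathrm{OPT}(\epsilon)$ as $\epsilon\to0$ on a fixed graph.*

*Proof.* We first bound the cost. Suppose $v$ has been pushed $k\ge1$ times, with sizes $\delta_1,\dots,\delta_k$, and put $S_j=\delta_j+\dots+\delta_k$. Lemma 6.1 gives $S_j\le h_v\delta_j$, so $S_{j+1}\le(1-1/h_v)S_j$. The last push passed the test $\delta_k>\gamma(S_1-\delta_k)$. Therefore
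$$\frac\gamma{1+\gamma}<\frac{S_k}{S_1}\le\Big(1-\frac1{h_v}\Big)^{k-1}.$$
Since $\ln\frac{a}{a-1}\ge\frac1{a-1/2}$ for $a>1$, we get $k\le1+(h_v-\frac12)\ln(1+1/\gamma)$. So the algorithm halts, and summing with weights $c_v$ gives the cost bound.

We next bound the error. When $v$ is retired, $\delta=r_v/c_v\le\gamma z_v$. By Lemma 6.1 and $Mh=c$, its final residual is at most
$$\delta c_v+\delta\sum_{u\sim v}h_u=\delta c_vh_v\le\gamma n^2z_v=\frac\epsilon nz_v .$$
Thus $f\le\frac\epsilon nM^{-1}z$, and it suffices to show $M^{-1}z\le nz$.

Fix a node $w$ and put $p_u=(M^{-1})_{uw}z_w-z_u$. Then $p_w\le0$, and $(Mp)_u=-s_u\le0$ for $u\ne w$. Lemma 3.1 gives $(M^{-1})_{uw}z_w\le z_u$. Summing over $w$ proves the claim.

The comparisons with $\mathrm{OPT}$ follow from Theorem 5.2. For the constant, put $Y=\Lambda-N/2\ge\frac32N\ge3n$. The ratio of the leading coefficients is $2Y/(Y-n/2)\le\frac{12}5$. ∎

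With a binary heap, the algorithm uses $O(\log n)$ operations per unit of cost.

### 6.2 Fast Local Iteration Algorithm

The proofs in Section 5 suggest pushing node $v$ about $h_v/2$ times, at evenly spaced moments, for each factor $e$ of accuracy. ClockPush does this. Random phases ensure that, when a node is pushed, its neighbors are on average halfway through their own periods.

> **Algorithm 2: ClockPush**$(\mathcal G,s,K,J)$, where $K\ge4$
>
> 1. Compute $\hat h=n\cdot\text{GreedyPush}(\mathcal G,c/n,1/n)$.
> 2. Set $\eta=(\ln K)/K$ and $k_v=\lceil(\frac12+\eta)\hat h_v+K\rceil+2$. Set $\hat z=0$ and $r=s$.
> 3. Perform $J$ independent rounds. In each round, draw independent uniform phases $\theta_v\in(0,1)$. Give node $v$ the push times $(j+\theta_v)/k_v$ for $0\le j<k_v$, and perform all pushes in order of time.
> 4. Return $\hat z$.

Ties have probability zero. For the analysis, put
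$$x=\Big(\frac12+\eta\Big)h+K\mathbf 1,\qquad b=Mx=\Big(\frac12+\eta\Big)c+K\mathbf 1 .$$
Since $h-\mathbf 1\le\hat h\le h$ and $\eta<\frac12$, we have $x_v+1\le k_v\le x_v+3$.

**Lemma 6.3.** *The random matrix $T$ of one round satisfies $\mathbb E[T]\,x\le e^{-1+2/K}x$.*

*Proof.* Let $\xi_v(t)$ be the fractional part of $k_vt-\theta_v$. It vanishes at the push times of $v$, and $t-\xi_v(t)/k_v$ is constant between them. Since $x_v(e^{1/k_v}-1)\le x_v/(k_v-1)\le1$, convexity gives
$$x_ve^{\xi/k_v}\le x_v+\xi\qquad(0\le\xi\le1). \tag{5}$$
Define
$$\Delta_v=\max_t\Big(\sum_{u\sim v}\xi_u(t)-b_v\Big)_+,\qquad w=M^{-1}\Delta\ge0,$$
where $t$ ranges over the $k_v$ push times of $v$.

Start the round from the error $x$. We claim that the error at each time $t\in[0,1]$ satisfies
$$f_v(t)\le x_ve^{-t+\xi_v(t)/k_v}+w_v\qquad\text{for all }v. \tag{6}$$
This holds at $t=0$, and neither side changes except at push times of $v$. At such a time, (1), (5) and induction give
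$$c_vf_v(t)\le e^{-t}\sum_{u\sim v}\big(x_u+\xi_u(t)\big)+\sum_{u\sim v}w_u .$$
Now $\sum_{u\sim v}x_u=c_vx_v-b_v$ and $\sum_{u\sim v}w_u=c_vw_v-\Delta_v$. Hence
$$c_vf_v(t)\le e^{-t}(c_vx_v+\Delta_v)+c_vw_v-\Delta_v\le c_v(e^{-t}x_v+w_v),$$
which proves (6). Taking $t=1$ and using (5), we obtain
$$Tx\le e^{-1}(x+\mathbf 1)+w. \tag{7}$$

It remains to bound $\mathbb Ew$. Condition on $\theta_v$ and fix a push time $t$ of $v$. The variables $\xi_u(t)$ for $u\sim v$ are independent and uniform on $[0,1)$. Hoeffding's lemma [18] gives $\mathbb Ee^{\lambda\xi_u(t)}\le e^{\lambda/2+\lambda^2/8}$. With $\lambda=8\eta$, it follows that
$$\mathbb E\exp\Big(\lambda\Big(\sum_{u\sim v}\xi_u(t)-b_v\Big)\Big)\le e^{-\lambda K}=K^{-8}.$$
Bounding a maximum by a sum and applying Jensen's inequality gives $e^{\lambda\mathbb E\Delta_v}\le1+k_vK^{-8}$. We have $\ln(1+a)\le\sqrt a$, $1/\lambda\le K/8$ and $k_v\le2x_v$. Therefore
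$$\mathbb E\Delta\le\tfrac14K^{-3}\sqrt x .$$

By concavity of the square root and $Lx=b-x\ge-x$,
$$(L\sqrt x)_v\ge\frac{(Lx)_v}{2\sqrt{x_v}}\ge-\frac{\sqrt{x_v}}2 .$$
Thus $M\sqrt x\ge\frac12\sqrt x$, and so $M^{-1}\sqrt x\le2\sqrt x$. This gives $\mathbb Ew\le K^{-3}x$. Since $\mathbf 1\le x/K$, inequality (7) yields
$$\mathbb E[T]\,x\le e^{-1}\big(1+K^{-1}+eK^{-3}\big)x\le e^{-1+2/K}x.\qquad∎$$

**Theorem 6.4.** *Let $R=\Lambda/N$ and $\kappa=z_{\max}/z_{\min}$, and take*
$$K=4+\sqrt{R\ln R},\qquad J=\Big\lceil\frac{\ln(n^3\kappa/\epsilon)}{1-2/K}\Big\rceil .$$
*Then ClockPush is $\epsilon$-accurate with probability at least $1-1/n$. Its cost, including the computation of $\hat h$, is at most*
$$\Big(\frac12+O\Big(\sqrt{\frac{\ln R}R}\Big)\Big)\Lambda\ln\frac1\epsilon+O\big(\Lambda\ln(n\kappa)\big),$$
*with absolute implied constants. In particular, $\mathrm{OPT}(\epsilon)$ obeys the same bound.*

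*Proof.* We have $z\le(z_{\max}/x_{\min})x$ and $x_{\max}/x_{\min}\le1+n/4\le n$. The rounds are independent and their matrices are nonnegative. So Lemma 6.3 shows that the final error satisfies
$$\mathbb Ef_v\le nz_{\max}e^{-J(1-2/K)}\le\epsilon z_{\min}/n^2 .$$
Markov's inequality and a union bound give the accuracy claim.

A round costs $\sum_vc_vk_v\le(\frac12+\eta)\Lambda+(K+3)N$. Since $R\ge2$, each of $\eta$, $1/K$ and $(K+3)/R$ is $O(\sqrt{\ln R/R})$. Computing $\hat h$ costs $O(\Lambda\ln n)$ by Theorem 6.2. Adding these costs proves the bound. ∎

It is enough to overestimate $R$ and $\kappa$ by constant factors, and GreedyPush provides such estimates at cost $O(\Lambda\ln n)$.

Theorems 5.2 and 6.4 together show that, for fixed $\mathcal G$ and $s$, every limit point of $\mathrm{OPT}(\epsilon)/\ln(1/\epsilon)$ as $\epsilon\to0$ lies between
$$\Big(1-\frac1R\Big)\frac\Lambda2\qquad\text{and}\qquad\Big(1+O\Big(\sqrt{\frac{\ln R}R}\Big)\Big)\frac\Lambda2 .$$
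By Lemma 3.2, $R$ exceeds the average degree. The two bounds thus agree asymptotically on every family of graphs with growing average degree.

## 7 Comparison with the Queue Rule

We compare the queue with the optimum analytically and report no experiments. Let $H_q$ consist of a clique on $q$ nodes, $q^3$ leaves, and one hub adjacent to all of these nodes. It has $m=\Theta(q^3)$ edges.

**Theorem 7.1.** *Let $s\in(0,1]^V$, and let $W(\epsilon)$ be the cost of BoundLocalIter.*

*(a) On every graph, $W(\epsilon)\le\tau N\ln(1/\epsilon)+O_{\mathcal G,s}(1)$. Consequently,*
$$\limsup_{\epsilon\to0}\frac{W(\epsilon)}{\mathrm{OPT}(\epsilon)}\le\frac{16}5(2m)^{1/3}.$$

*(b) On $H_q$ with $q\ge17$, we have $\Lambda=O(q^3)$ and, for every $\epsilon<s_{\min}$,*
$$W(\epsilon)\ge q^3\Big(\frac q{18}\ln\frac{s_{\min}}\epsilon-1\Big).$$
*Consequently, $\liminf_{\epsilon\to0}W(\epsilon)/\mathrm{OPT}(\epsilon)=\Omega(m^{1/3})$ on these graphs.*

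*Proof.* Between pushes, every node with $r_v>\epsilon s_v$ is in the queue. Also, every push at $v$ has size greater than $\epsilon s_v/c_v$.

(a) Divide the run into passes, each of which processes the nodes queued at its start. A pass costs at most $N$. Let $f$ and $f'$ be the errors before and after it.

If $v$ is pushed during the pass, then $f_v'\le(Pf)_v$, because errors never increase. Otherwise,
$$f_v'=f_v=(Pf)_v+r_v/c_v\le(Pf)_v+\epsilon s_v/c_v,$$
where $r_v$ is the residual at the start of the pass. Since $C^{-1}s=z-Pz$, both cases give
$$f'-\epsilon z\le P(f-\epsilon z).$$
After $j$ passes, therefore, $f\le\epsilon z+P^jz$.

Comparing $z$ with the positive Perron vector of $P$ gives $P^jz\le B\mu^jz$, for a constant $B\ge1$ depending only on $\mathcal G$ and $s$. So $f\le2\epsilon z$ after $\lceil\tau\ln(B/\epsilon)\rceil$ passes. Each node $v$ is then pushed at most $2c_vz_v/s_v$ more times. This proves the cost bound.

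By Lemma 3.2 and $N\le4m$,
$$\frac{\tau N}\Lambda\le2^{1/3}N\Lambda^{-2/3}\le(N/2)^{1/3}\le(2m)^{1/3}.$$
Theorem 5.2 now gives the bound on the ratio.

(b) Let $p$ equal $q+4$ on the clique, $6$ at the hub and $4$ on the leaves. The corresponding entries of $Mp$ are $2q+2$, $2q^3-q^2+2q+6$ and $2$. Hence $Mp\ge c$, so $h\le p$ and $\Lambda\le c^\top p=O(q^3)$.

Cut the run into intervals at the pushes of the hub. Consider an interval at whose start the least error on the clique is $a>\epsilon$. During this interval, track
$$\Phi=2a+\sum_{v\in\text{clique}}(a-f_v)_+,$$
which starts at $2a$. By (1), a push at a clique node $v$ leaves
$$f_v\ge\frac{(q-1)a-(\Phi-2a)}{q+1}=a-\frac\Phi{q+1}, \tag{8}$$
where $\Phi$ is evaluated before the push. So the push multiplies $\Phi$ by at most $1+1/(q+1)$.

The hub receives the size of every clique push, and its residual is at most $\epsilon$ while it is outside the queue. Hence $\Phi\le2a+\epsilon\le3a$ before the first clique push that ends with the hub in the queue. Starting with that push, each clique node is pushed at most once in the interval, since it can only rejoin the queue behind the hub. Thus $\Phi\le3ea<9a$ throughout the interval.

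By (8), all clique errors remain at least
$$a\Big(1-\frac9{q+1}\Big)\ge ae^{-18/q}.$$
The least clique error starts at $s_{\min}$ or more and ends at $\epsilon$ or less. So there are at least $\frac q{18}\ln(s_{\min}/\epsilon)$ intervals. Consecutive intervals are separated by a hub push, which costs more than $q^3$. This proves the bound on $W(\epsilon)$, and Theorem 6.2 gives the bound on the ratio. ∎

The gap already appears at moderate accuracy. On $H_q$ with opinions in $[\frac12,1]$ and $\epsilon=1/n$, the queue costs $\Omega(m^{4/3}\log m)$, whereas GreedyPush costs $O(m\log m)$.

Part (a) also sharpens the analysis in [1]. By Lemma 3.2, the queue's coefficient of $\ln(1/\epsilon)$ is $O(m)$ on graphs of bounded arboricity, with no factor $d_{\max}$.

## 8 Conclusion

On a connected, unweighted, undirected graph, the least cost of computing FJ opinions by pushes is $\Theta(\Lambda\log(1/\epsilon))$ for all $\epsilon\le1/n$ and all nonzero, nonnegative internal opinions. As $\epsilon\to0$, the leading coefficient is close to $\Lambda/2$ when $\Lambda/m$ is large. In that limit, greedy selection is within a factor $12/5$ of the best schedule, while a queue can lose a factor of order $m^{1/3}$. The optimal cost on directed graphs, and the optimal cost with over-relaxation, remain open.
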